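# A characterization of the convergent controls for the split common fixed point problem of demicontractive mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split common fixed point problem is often solved by applying finitely many operators in cyclic order. We determine all the orders that can be used instead. The operators are demicontractive and satisfy the demiclosedness principle, and the step sizes stay away from the ends of their usual range. An order in which every operator recurs gives weak convergence to a solution of every consistent problem if and only if it avoids a combinatorial pattern that we call a relay. If it contains a relay, weak convergence can fail in $\ell^2$ even for directed operators with Lipschitz constant arbitrarily close to one. In particular, two cycles may be interleaved arbitrarily. With three or more operators, no unbounded growth condition on the gaps alone guarantees convergence.

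**Keywords:** split common fixed point problem, demicontractive mapping, control sequence, unrestricted product, weak convergence.

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a bounded linear operator. The split feasibility problem of Censor and Elfving [8] asks for a point $x\in C$ with $Ax\in Q$, where $C$ and $Q$ are closed convex sets. Byrne's CQ algorithm [6] solves it using only $A$, $A^*$ and the two projections. Censor and Segal [9] replaced the sets by fixed point sets and obtained the split common fixed point problem (SCFP):

$$\text{find } x\in\bigcap_{i=1}^p \operatorname{Fix}(U_i)\quad\text{such that}\quad Ax\in\bigcap_{j=1}^r \operatorname{Fix}(T_j). \tag{1.1}$$

Here $U_i:H_1\to H_1$ and $T_j:H_2\to H_2$. We write $\Omega$ for the solution set. The case $r=0$ is the common fixed point problem.

Moudafi [13] treated demicontractive operators with $p=r=1$. Wang and Xu [17] gave a cyclic method for directed operators. Tang, Peng and Liu [14] proposed the following method for demicontractive families.

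**Algorithm 1.** [14] Given $x_0\in H_1$, set
$$u_n=x_n+\gamma A^*(T_{j(n)}-I)Ax_n,\qquad x_{n+1}=(1-\alpha_n)u_n+\alpha_nU_{i(n)}u_n,$$
where $i(n)=(n \bmod p)+1$ and $j(n)=(n\bmod r)+1$.

We shall work under the following assumptions.

**(A)** For some $\beta,\mu\in[0,1)$, each $U_i$ is $\beta$-demicontractive and each $T_j$ is $\mu$-demicontractive. The operators $I-U_i$ and $I-T_j$ are demiclosed at $0$, and $\Omega\ne\emptyset$. Moreover, $\gamma>0$, $\gamma\|A\|^2<1-\mu$, and $\delta\le\alpha_n\le1-\beta-\delta$ for some $\delta>0$.

**Theorem 1.** [14] *If (A) holds and all $U_i,T_j$ are continuous, then the sequence generated by Algorithm 1 converges weakly to a point of $\Omega$.*

How much of the cyclic order does this theorem need? For firmly nonexpansive mappings in finite dimensions, it is enough that every mapping recurs [15]. In infinite dimensions the standard hypothesis is that every operator recurs with bounded gaps [2, 5, 7].

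Beyond bounded gaps, there are results for special classes. Amemiya and Ando [1] proved weak convergence in any order for finitely many orthogonal projections onto subspaces. Dye and Reich [10] did so for projections onto three intersecting closed convex sets. Borodin and Kopecká [4] studied the weak cluster points for more sets. Tseng [15] considered firmly nonexpansive mappings under quasi-cyclic orders, whose cycles may grow slowly. He showed that exactly one weak cluster point is a common fixed point.

We give a necessary and sufficient condition on the order for the class described by (A). Let $\Lambda=\{1,\dots,p+r\}$ be the set of labels. A *control* is a sequence $w=(w_n)_{n\ge0}$ in $\Lambda$ in which every label occurs infinitely often.

**Algorithm 2.** Given a control $w$ and $x_0\in H_1$, set
$$x_{n+1}=\begin{cases}(1-\alpha_n)x_n+\alpha_nU_ix_n,& w_n=i\le p,\\ x_n+\gamma A^*(T_j-I)Ax_n,& w_n=p+j.\end{cases}$$

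Our main result (Theorems 2 and 3) is the following.

> *Algorithm 2 converges weakly to a solution whenever (A) holds if and only if the control $w$ has no relay.*

Roughly speaking, a relay occurs when some group of operators take turns, each being used many times, while no two consecutive turns together involve the whole group. Definition 2 makes this precise.

The criterion covers bounded gaps, the theorem of Dye and Reich, nested loops of arbitrary lengths, and arbitrary interleavings of a cycle through the $U_i$ with a cycle through the $T_j$. It excludes some quasi-cyclic controls. It also excludes the control $1\,2\,3\,1^2\,2^2\,3^2\,1^3\,2^3\,3^3\cdots$, where exponents denote repetition.

*Remark 1.* Algorithm 1 produces the even iterates of Algorithm 2 for the control $p+j(0),\,i(0),\,p+j(1),\,i(1),\dots$. Our convergence theorem uses no continuity, so that hypothesis can be dropped from Theorem 1.

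## 2 Preliminaries

Weak convergence is denoted by $\rightharpoonup$, and $P_K$ is the projection onto a closed convex set $K$. For a closed convex cone $K$, put $K^*=\{g:\langle g,v\rangle\ge0\text{ for all }v\in K\}$.

**Definition 1.** Let $T:H\to H$ have a fixed point.

(i) $T$ is *$\beta$-demicontractive* if $\|Tx-v\|^2\le\|x-v\|^2+\beta\|x-Tx\|^2$ for all $x\in H$ and $v\in\operatorname{Fix}(T)$.

(ii) $T$ is *directed* if $\langle Tx-x,v-x\rangle\ge\|Tx-x\|^2$ for all such $x$ and $v$.

(iii) $I-T$ is *demiclosed at $0$* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

A directed operator is $\beta$-demicontractive for every $\beta\in[0,1)$.

**Lemma 1.** [13, 14] *Let $U$ be $\beta$-demicontractive, let $T$ be $\mu$-demicontractive, and let $\alpha,\gamma>0$. If $Uv=v$, then*
$$\|x+\alpha(Ux-x)-v\|^2\le\|x-v\|^2-\alpha(1-\beta-\alpha)\|Ux-x\|^2.$$
*If $TAv=Av$, then*
$$\|x+\gamma A^*(T-I)Ax-v\|^2\le\|x-v\|^2-\gamma(1-\mu-\gamma\|A\|^2)\|(T-I)Ax\|^2.$$

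*Proof.* Demicontractivity of $U$ is equivalent to $2\langle x-Ux,x-v\rangle\ge(1-\beta)\|x-Ux\|^2$. Expand the squares and use this inequality, or the corresponding one for $T$ at $Ax$ and $Av$. ∎

For a nonempty set $S\subset\Lambda$, let $w_S$ be the sequence obtained from $w$ by deleting all labels outside $S$. A *block* is a finite string of consecutive terms.

**Definition 2.** The control $w$ has a *relay on $S$* if there is a sequence $(a_j)_{j\ge1}$ in $S$, taking every value in $S$ infinitely often, with the following property. For every $L\ge1$, the sequence $w_S$ contains adjacent blocks $\sigma_1,\dots,\sigma_L$ such that

- **(R1)** $a_j$ occurs at least $L$ times in $\sigma_j$, for $1\le j\le L$;
- **(R2)** some label of $S$ is missing from $\sigma_j\sigma_{j+1}$, for $1\le j<L$.

We say that $w$ *has a relay* if it has a relay on some $S$.

*Remark 2.* The sequence $(a_j)$ does not depend on $L$. A relay requires $|S|\ge3$, since otherwise $\{a_j,a_{j+1}\}=S$ for some $j$, which contradicts (R2).

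**Lemma 2** (Kirszbraun–Valentine [16]). *A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.*

Finally, define $\varphi(\theta)\in L^2(\mathbb R)$ by $\varphi(\theta)(t)=\pi^{-1/4}e^{-(t-2\theta)^2/2}$. Then
$$\langle\varphi(\theta),\varphi(\theta')\rangle=e^{-(\theta-\theta')^2},\qquad \varphi(\theta)\rightharpoonup0\quad(\theta\to\infty),\tag{2.1}$$
and $\|\varphi'(\theta)\|$ and $\|\varphi''(\theta)\|$ are constant.

We take this curve from Bauschke and Tung [3]. Moving an orbit slowly along a weakly null curve is the idea behind the counterexamples to strong convergence of Genel and Lindenstrauss [11] and Hundal [12]. The use of Lemma 2 to turn an orbit into an operator also appears in [3, 11].

## 3 Main Results

We begin with a convergence principle for sequences. Inequality (3.1) in its proof is of the kind used in [4] to compare weak cluster points.

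**Lemma 3.** *Let $w$ be a control with no relay. Let $F_a$, $a\in\Lambda$, be closed subsets of a Hilbert space with a common point. Suppose that*

- **(H1)** *$\|x_{n+1}-v\|\le\|x_n-v\|$ for all $n$ and all $v\in F_{w_n}$;*
- **(H2)** *$x_{n+1}-x_n\to0$;*
- **(H3)** *if $n_k\to\infty$, $w_{n_k}=a$ and $x_{n_k}\rightharpoonup y$, then $y\in F_a$.*

*Then $(x_n)$ converges weakly to a point of $\bigcap_aF_a$.*

*Proof.* Put $F_S=\bigcap_{a\in S}F_a$. After a translation we may assume $0\in F_\Lambda$. Then $\|x_n\|$ is nonincreasing and hence convergent.

*Step 1: times and their limits.* Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. "For most $k$" means for all $k$ in some member of $\mathcal U$. A *time* is a sequence $t=(t^k)$ of nonnegative integers tending to infinity. Write $s\le t$ if $s^k\le t^k$ for most $k$. Any two times are comparable.

Let $z(t)$ be the weak limit of $x_{t^k}$ along $\mathcal U$. The weak topology is metrizable on bounded subsets of the closed span of $(x_n)$. Thus $z(t)$ is also the weak limit of a subsequence of $(x_{t^k})$, with indices in any prescribed member of $\mathcal U$.

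For $s\le t$, call a label *rare* in $[s,t)$ if its number of occurrences in $[s^k,t^k)$ is bounded on some member of $\mathcal U$. Otherwise call it *frequent*. A frequent label occurs at least $L$ times for most $k$, whatever $L$ is. Call $[s,t)$ an *$S$-interval* if every label outside $S$ is rare in it.

We need two facts. First, (H2) and (H3) give:

**(P)** If $z(t)\notin F_a$, then for each $\ell$ the label $a$ is absent from $[t^k-\ell,t^k+\ell)$ for most $k$.

Second,
$$\langle z(t)-z(s),v\rangle\ge0\qquad\text{if $[s,t)$ is an $S$-interval and } v\in F_S.\tag{3.1}$$
Indeed, steps with labels in $S$ do not increase the distance to $v$. The other steps are bounded in number and tend to zero in length. Hence $\lim_{\mathcal U}(\|x_{t^k}-v\|^2-\|x_{s^k}-v\|^2)\le0$. Since $\|x_n\|$ converges, this is (3.1).

*Step 2: sweeps.* Fix a nonempty $S$ and a time $s$. Put $s_0=s$, and let $s_{m+1}^k$ be the least integer such that $[s_m^k,s_{m+1}^k)$ contains every label of $S$. We call the intervals $[s_m,s_{m+1})$ the *sweeps from $s$*. The last label of the $m$th sweep occurs in it only once, and it equals a fixed $c_m\in S$ for most $k$. Consequently:

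**(O)** An $S$-interval contained in the $m$th sweep is an $(S\setminus\{c_m\})$-interval.

We claim that, if all the sweeps are $S$-intervals, then one of the following holds:

- **(a)** $z(s_m)\in F_S$ for some $m$;
- **(b)** some $a\in S$ is rare in all but finitely many sweeps.

Suppose that both fail. Choose $e_m\in S$ with $z(s_m)\notin F_{e_m}$. By (P), the length of each sweep tends to infinity along $\mathcal U$. Also by (P), for each $m\ge1$ there are integers $\ell_m^k$, tending to infinity along $\mathcal U$, such that for most $k$:

- $e_m$ is absent from $[s_m^k-2\ell_m^k,\,s_m^k+2\ell_m^k)$;
- $5\ell_m^k$ is at most the length of either sweep adjacent to $s_m$.

Cut at the points $s_m-2\ell_m$, $s_m-\ell_m$, $s_m+\ell_m$ and $s_m+2\ell_m$, for all $m\ge1$. This gives an infinite succession of adjacent $S$-intervals of unbounded length, which we call pieces.

Two adjacent pieces lie either in $[s_m-2\ell_m,s_m+2\ell_m)$ or in $[s_m,s_{m+1}-1)$, for some $m$. Together they therefore miss $e_m$ or $c_m$. Each piece has a frequent label in $S$. Since (b) fails, each label of $S$ is frequent in infinitely many pieces. We can thus choose $a_j\in S$ frequent in the $j$th piece so that every label of $S$ is chosen infinitely often.

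For each $L$ and most $k$, the first $L$ pieces satisfy (R1) and (R2) once the labels outside $S$ are deleted. This is a relay, a contradiction. The claim follows.

*Step 3: induction.* We prove two statements by induction on $|S|$.

- **(i)** If $[s,t)$ is an $S$-interval, then $\|z(s)\|\le\|z(t)\|$.
- **(ii)** If $t_0\le t_1\le\cdots$ and every $[t_j,t_{j+1})$ is an $S$-interval, then $z(t_j)$ converges in norm.

For $S=\emptyset$, both follow from (H2). Let $S\neq\emptyset$, and assume both for its proper subsets.

Suppose first that all the sweeps from $s$ are $S$-intervals. By (O) and induction, $\|z(s_m)\|$ is nondecreasing. In case (a), put $v=z(s_m)\in F_S$.

In case (b), fix $b\in S$ and choose a time $u_m$ in the $m$th sweep at which the label is $b$. Apply (ii) for $S\setminus\{a\}$ to a tail of $s_0\le u_0\le s_1\le u_1\le\cdots$. It shows that $z(s_m)$ and $z(u_m)$ converge to the same point $v$. Since $z(u_m)\in F_b$ and $b$ was arbitrary, $v\in F_S$.

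In both cases $\|v\|\ge\|z(s)\|$. Now let $[s,t)$ be an $S$-interval. In case (a) assume $t\ge s_m$, and in case (b) assume $t\ge s_m$ for all $m$. Apply (3.1) to $[s_m,t)$, letting $m\to\infty$ in case (b). We get $\langle z(t)-v,v\rangle\ge0$, and therefore
$$\|z(t)-v\|^2\le\|z(t)\|^2-\|v\|^2\le\|z(t)\|^2-\|z(s)\|^2.\tag{3.2}$$

To prove (i), consider the sweeps from $s$. If $t\le s_m$ for some $m$, use (O) and induction finitely many times. Otherwise all the sweeps lie in $[s,t)$, and (3.2) applies.

To prove (ii), note that $\|z(t_j)\|$ increases to a limit $\rho$ by (i). Fix $J$ and consider the sweeps from $s=t_J$.

If some $s_m$ is an upper bound for all $t_j$, then a tail of $(t_j)$ lies between the endpoints of one sweep. Convergence then follows from (O) and induction.

Otherwise every sweep is an $S$-interval, so (a) or (b) holds. If (b) holds and each $t_j$ is at most some $s_m$, then $[t_j,t_{j+1})$ is an $(S\setminus\{a\})$-interval for large $j$. Convergence again follows by induction.

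In the remaining cases, (3.2) applies to $t=t_j$ for all large $j$, so
$$\limsup_{j,l\to\infty}\|z(t_j)-z(t_l)\|\le2\big(\rho^2-\|z(t_J)\|^2\big)^{1/2}.$$
Thus either convergence has already been proved for some $J$, or this bound holds for every $J$. In the latter case $z(t_j)$ is a Cauchy sequence. This proves (ii).

*Step 4: conclusion.* Let $y$ and $y'$ be weak cluster points of $(x_n)$. Choose $n_0<n_1<\cdots$ with $x_{n_{2k}}\rightharpoonup y$ and $x_{n_{2k+1}}\rightharpoonup y'$, and put $t_j^k=n_{2k+j}$. Then $z(t_j)$ alternates between $y$ and $y'$. Statement (ii) for $S=\Lambda$ gives $y=y'$. Hence $(x_n)$ converges weakly, and its limit lies in $F_\Lambda$ by (H3). ∎

**Theorem 2.** *Assume (A). If the control $w$ has no relay, then every sequence generated by Algorithm 2 converges weakly to a point of $\Omega$.*

*Proof.* Put $F_i=\operatorname{Fix}(U_i)$ and $F_{p+j}=A^{-1}(\operatorname{Fix}(T_j))$. These sets are closed by demiclosedness, and their intersection is $\Omega$. Lemma 1 gives (H1).

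Summing the inequalities of Lemma 1 for a point $v\in\Omega$ shows that the residual used at step $n$ tends to zero. This residual is $U_ix_n-x_n$ or $(T_j-I)Ax_n$, so (H2) holds. Demiclosedness and the weak continuity of $A$ give (H3). Now apply Lemma 3. ∎

The converse takes three lemmas. The first constructs the future weak cluster points. The second follows them repeatedly along a relay, and the third builds the operators.

**Lemma 4.** *Let $S$ be a finite set. Let $(a_j)_{j\ge1}$ and $(b_l)_{l\ge1}$ be sequences in $S$, with every element of $S$ occurring infinitely often in $(a_j)$. Then there is a sequence $(z_l)_{l\ge0}$ in a separable Hilbert space $H$ such that $z_0=0$, $z_1\ne0$, $z_l\rightharpoonup0$, and*
$$\langle z_j-z_{j-1},z_l\rangle\ge0\qquad\text{whenever } a_j\ne b_l.\tag{3.3}$$

*Proof.* Let $H=L^2(\mathbb R)\oplus\ell^2$, and let $\{e_k\}\cup\{f_l\}$ be an orthonormal system in the second summand. For $k\ge1$ put
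$$\theta_k=\sum_{i\le k}\frac1i,\qquad \rho_k=\exp\Big(2\sum_{i\le k}\frac1{i^2}\Big),\qquad q_k=\rho_k\varphi(\theta_k)+\frac{e_k}{k+1}.$$
By (2.1), $q_k\rightharpoonup0$ and $\langle q_1,q_m\rangle>0$ for all $m$. Moreover,
$$\langle q_{k+1}-q_k,q_m\rangle>0\qquad(m\ge k).\tag{3.4}$$
For $m=k$ the left side equals $\rho_k^2(e^{1/(k+1)^2}-1)-1/(k+1)^2$, which is positive. For $m>k$, use $\rho_{k+1}>\rho_k$ and $\theta_k<\theta_{k+1}\le\theta_m$.

The points $z_l$ will follow the polygon $q_1,q_2,\dots$ closely. Write $d_j=z_j-z_{j-1}$, and start with $z_0=0$ and $z_1=q_1$. Suppose that $z_1,\dots,z_n$ have been chosen, with $z_n=q_k$, so that:

1. (3.3) holds for $1\le j,l\le n$.
2. $\langle d_j,q_m\rangle>0$ for $j\le n$ and $m\ge k$.
3. Each of $q_1,\dots,q_k$ occurs once in the list. Every other $z_l$ is a positive multiple of $f_l$ plus a linear combination of $q_1,\dots,q_k$, of $e_1,\dots,e_{k-1}$, and of the $f_i$ attached to earlier terms.

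Let $W$ be the span of $e_1,\dots,e_{k-1}$ and of the $f_l$ used so far. It is orthogonal to $q_m$ for all $m\ge k$. By the triangular form in condition 3, the projections of $z_1,\dots,z_{n-1}$ onto $W$ are a basis of $W$.

Put $D=q_{k+1}-q_k$. For each $a\in S$ there is therefore a unique $E_a\in W$ such that, for $1\le l<n$,
$$\langle D+E_a,z_l\rangle=\begin{cases}|S|\,\langle D,z_l\rangle,&a=b_l,\\0,&a\ne b_l.\end{cases}\tag{3.5}$$
Summing over $a$ shows that $\sum_aE_a$ is orthogonal to these $z_l$. Hence $\sum_aE_a=0$.

Take $N$ adjacent finite groups of indices, beginning at $n+1$ and ending at some $n'$, such that $a_j$ takes every value of $S$ in each group. Let $\nu_j$ be the number of indices in the group of $j$ that carry the label $a_j$, and put $\omega_j=1/(N|S|\nu_j)$. For $h>0$ define
$$z_l=q_k+\sum_{j=n+1}^{l}\omega_j(D+E_{a_j})+hf_l\qquad(n<l<n').$$
Define $z_{n'}$ by the same formula without the last term.

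Each complete group contributes $D/N$ to the sum. Thus $z_{n'}=q_{k+1}$. Every new point lies within $h+\max_a\|E_a\|/N$ of the segment $[q_k,q_{k+1}]$.

By condition 2 and (3.4), the finitely many functionals $\langle d_j,\cdot\rangle$, $j\le n$, and $\langle D+E_a,\cdot\rangle$, $a\in S$, are positive on this segment. They are therefore at least some $\kappa>0$ on a neighbourhood of it of some radius at most $1/k$. Choose $N$ large and then $h$ small, so that all new points lie in this neighbourhood and $h^2\le\kappa\min_{n<j\le n'}\omega_j$.

We check (3.3) in the three new cases.

- If $j\le n<l$, then $\langle d_j,z_l\rangle\ge\kappa$.
- If $l<n<j$ and $a_j\ne b_l$, then $\langle d_j,z_l\rangle=0$ by (3.5).
- If $j>n$ and $l\ge n$, then $\langle d_j,z_l\rangle\ge\omega_j\kappa-h^2\ge0$.

For new $j$ and $m\ge k+1$ we have $\langle d_j,q_m\rangle=\omega_j\langle D,q_m\rangle>0$. So condition 2 persists, and condition 3 is clear. The induction therefore continues.

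The points added at stage $k$ lie within $1/k$ of $[q_k,q_{k+1}]$. Hence $z_l\rightharpoonup0$. ∎

**Lemma 5.** *Let $w$ be a control with label set $S$ that has a relay on $S$. Then there are closed convex cones $K_a$, $a\in S$, in a separable Hilbert space $H$, with $\bigcap_aK_a=\{0\}$, and a bounded sequence $(y_n)$ such that:*

(i) *$y_{n+1}-y_n\in K_{w_n}^*$ and $\sum_n\|y_{n+1}-y_n\|^2<\infty$;*

(ii) *every weak cluster point of the subsequence $(y_n)_{w_n=a}$ lies in $K_a$;*

(iii) *$(y_n)$ has both $0$ and a nonzero vector as weak cluster points.*

*Proof.* Let $(a_j)$ be as in Definition 2, and fix the blocks for each $L$. A diagonal argument gives a sequence $(b_j)$ in $S$ with the following property. For each $k$ there are arbitrarily large $L$ such that $b_j$ is missing from $\sigma_j\sigma_{j+1}$ for all $j\le k$.

The starting position of $\sigma_1$ tends to infinity with $L$. This is because $\sigma_1$ has length at least $L$ and misses a label, while every label recurs.

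Take $(z_l)$ from Lemma 4 and put $d_j=z_j-z_{j-1}$. Let $K_a$ be the closed convex cone generated by $0$ and those $z_l$ with $b_l\ne a$. By (3.3), $d_j\in K_{a_j}^*$.

If $v\in\bigcap_aK_a$, then $\langle z_j,v\rangle$ is nondecreasing, starts at $0$ and tends to $0$. So $v$ is orthogonal to every $z_j$. Since $v$ lies in their closed span, $v=0$. By the bipolar theorem, $\sum_aK_a^*$ is dense in $H$.

We construct $(y_n)$ in epochs $k=1,2,\dots$, starting from $y_0=0$. Epoch $k$ begins at a point $o_k$ with $\|o_k\|\le1/k$. All increments not specified below are zero.

*Outward part.* Choose $L>k$ as above, so large that $\sigma_1$ starts after the present index and $L^{-1}\sum_{j\le k}\|d_j\|^2\le2^{-k}$. For $j=1,\dots,k$, add $d_j/L$ at each of the first $L$ occurrences of $a_j$ in $\sigma_j$. This leads to the point $o_k+z_k$.

*Return part.* By density, choose $g_a\in K_a^*$ such that $o_{k+1}:=o_k+z_k+\sum_ag_a$ has norm at most $1/(k+1)$. Choose $N$ with
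$$N^{-1}\sum_a\|g_a\|^2\le2^{-k},\qquad N^{-1}\sum_a\|g_a\|\le1/k.$$
After $\sigma_k$, take $N$ adjacent blocks of $w$, each containing all labels. In each block, add $g_a/N$ at the first occurrence of $a$, for every $a$. This leads to $o_{k+1}$ and ends the epoch.

Property (i) holds by construction. During $\sigma_j$, the point $y_n$ is within $1/k$ of $[z_{j-1},z_j]$. If $a$ occurs in $\sigma_j$, then $a\ne b_j$, and also $a\ne b_{j-1}$ when $j>1$. Hence this segment lies in $K_a$. At all other indices of the epoch, $y_n$ is within $2/k$ of $[0,z_k]$.

Since $z_k\rightharpoonup0$ and $K_a$ is weakly closed, the sequence is bounded and (ii) holds. Epoch $k$ visits $o_k$ and $o_k+z_1$, which gives (iii). ∎

**Lemma 6.** *Let $w$, $K_a$ and $(y_n)$ be as in Lemma 5. Let $\varepsilon>0$ and $0<\lambda\le\lambda_n\le1$. On $X=H\oplus L^2(\mathbb R)$ there are directed operators $V_a$, $a\in S$, such that $\operatorname{Fix}(V_a)=K_a\times\{0\}$ and $I-V_a$ is $\varepsilon$-Lipschitz and demiclosed at $0$. They can be chosen so that some sequence satisfying*
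$$x_{n+1}=x_n+\lambda_n(V_{w_n}x_n-x_n)$$
*has both $0$ and a nonzero vector as weak cluster points.*

*Proof.* Let $\eta\in(0,1/2)$ be small. Constants in $O(\cdot)$ depend only on $\lambda$.

*Step 1: the orbit.* Put $g_n=y_{n+1}-y_n$ and, for $c>0$,
$$s_n=\sum_{m\ge0}(1+\eta)^{-|n-m|}\Big(\frac{\|g_m\|}{\eta}+\frac c{m+1}\Big).$$
This sequence is square summable, being the convolution of a summable sequence with a square summable one. Multiplying $(y_n)$ by a positive constant preserves the conclusions of Lemma 5. By doing so and taking $c$ small, we may assume $\|y_n\|\le1$ and $\sum s_n^2\le\eta^4$. Then
$$0<s_n\le\eta^2,\qquad\|g_n\|\le\eta s_n,\qquad|s_{n+1}-s_n|\le\eta s_n,\qquad\sum s_n=\infty.$$

Define
$$\theta_n=\sum_{m<n}\lambda_ms_m,\qquad \tau_n=\Big(2-\|y_n\|^2+\eta^{-1}\sum_{m\ge n}s_m^2\Big)^{1/2},\qquad x_n=\big(y_n,\tau_n\varphi(\theta_n)\big).$$
We have $1\le\tau_n\le\|x_n\|\le\sqrt3$ and $|\tau_{n+1}-\tau_n|=O(\eta s_n)$. Since $\theta_n\to\infty$, the second component of $x_n$ tends weakly to zero. Thus $(x_n)$ has the required cluster points.

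Put $h_n=(x_{n+1}-x_n)/\lambda_n$. Taylor's formula gives
$$h_n=\big(0,\tau_ns_n\varphi'(\theta_n)\big)+O(\eta s_n).\tag{3.6}$$
Also $\|x_n\|^2-\|x_{n+1}\|^2=s_n^2/\eta$. Hence $h_n\ne0$ and, for small $\eta$,
$$-\langle h_n,x_n\rangle\ge\frac{s_n^2}{2\eta}\ge4\|h_n\|^2.\tag{3.7}$$

For $n<m$ let $\Delta=\min\{1,s_n+\dots+s_{m-1}\}$. By (2.1) and $\tau_n,\tau_m\ge1$,
$$\|x_m-x_n\|^2\ge\|\varphi(\theta_m)-\varphi(\theta_n)\|^2\ge2(1-e^{-\lambda^2\Delta^2})\ge\lambda^2\Delta^2.$$
On the other hand, $s_n,s_m\le2\Delta$ and $|s_m-s_n|\le\eta\Delta$. Both $|\tau_m-\tau_n|$ and $\|\varphi'(\theta_m)-\varphi'(\theta_n)\|$ are $O(\Delta)$. So (3.6) yields $\|h_m-h_n\|=O(\eta\Delta)$. The map $x_n\mapsto h_n$ is therefore $O(\eta)$-Lipschitz.

*Step 2: the operators.* Fix $a\in S$. Put $K=K_a\times\{0\}$ and $X_a=\{x_n:w_n=a\}$. For $w_n=a$, the vector $h_n$ lies in the closed convex set
$$Q=\{h\in K^*:\|h\|\le\eta\},$$
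where the dual cone is taken in $X$. Apply Lemma 2 and compose with $P_Q$. This gives an $O(\eta)$-Lipschitz map $E:X\to Q$ with $Ex_n=h_n$ whenever $w_n=a$.

Let $\Pi$ be the orthogonal projection of $X$ onto its second summand. Define
$$\chi(x)=\min\{1,2\operatorname{dist}(x,X_a)\},\qquad Bx=(1-\chi(x))Ex,$$
$$\nu(x)=8\max\{0,\,4\|Bx\|^2+\langle Bx,x\rangle\},$$
$$G_1x=Bx-\nu(x)\Pi x,\qquad G_2x=\eta\chi(x)(P_Kx-x).$$
Put $G=G_1+G_2$ and $V_a=I+G$.

Where $\chi(x)<1$, we have $\|x\|<3$ and $\|\Pi x\|>1/2$. Elsewhere $G_1=0$ and $G_2=\eta(P_K-I)$. It follows that $\nu=O(\eta)$ and that $G$ is $O(\eta)$-Lipschitz. Take $\eta$ so small that $\nu\le1/288$ and $G$ is $\varepsilon$-Lipschitz.

If $w_n=a$, then $\chi(x_n)=0$, and $\nu(x_n)=0$ by (3.7). Hence $Gx_n=h_n$, which is the required recursion.

Let $v\in K$. Where $\chi(x)<1$, the relations $Bx\in K^*$ and $\Pi v=0$ give
$$\langle G_1x,v-x\rangle\ge-\langle Bx,x\rangle+\frac{\nu(x)}4\ge4\|Bx\|^2+\frac{\nu(x)}8\ge4\|Bx\|^2+36\nu(x)^2\ge2\|G_1x\|^2.$$
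The inequality between the outer terms is trivial elsewhere. The projection inequality and $\eta<1/2$ give $\langle G_2x,v-x\rangle\ge2\|G_2x\|^2$. Adding, we obtain
$$\langle Gx,v-x\rangle\ge2\|G_1x\|^2+2\|G_2x\|^2\ge\|Gx\|^2\qquad(x\in X,\ v\in K).\tag{3.8}$$
In particular, $G$ vanishes on $K$.

*Step 3: demiclosedness.* Suppose $\xi_k\rightharpoonup\xi$ and $G\xi_k\to0$. Taking $v=0$ in (3.8) gives $G_2\xi_k\to0$. Along a subsequence, therefore, either $\operatorname{dist}(\xi_k,K)\to0$, or $\xi_k-x_{n_k}\to0$ with $w_{n_k}=a$.

In the first case $\xi\in K$. In the second case $n_k\to\infty$, because $G$ is continuous and every $h_n$ is nonzero. Lemma 5(ii) then gives $\xi\in K$.

Applying this to constant sequences shows that $\operatorname{Fix}(V_a)=K$. Hence $I-V_a$ is demiclosed at $0$, and $V_a$ is directed by (3.8). ∎

**Theorem 3.** *Suppose that the control $w$ has a relay. Let $\varepsilon,\delta>0$, $\gamma\in(0,1)$ and $\alpha_n\in[\delta,1]$. Take $H_1=H_2=\ell^2$ and $A=I$. Then there are directed operators $U_i,T_j$ and a point $x_0$ such that:*

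(i) *all $I-U_i$ and $I-T_j$ are $\varepsilon$-Lipschitz and demiclosed at $0$;*

(ii) *$\Omega=\{0\}$;*

(iii) *the sequence generated by Algorithm 2 does not converge weakly.*

*Proof.* Let the relay be on $S$. Assign the identity operator to every label outside $S$, so that those steps do not move the iterate. Apply Lemmas 5 and 6 to $w_S$, with $\lambda_n$ the step size that Algorithm 2 uses at the corresponding step. Assign $V_a$ to the label $a\in S$, and identify $X$ with $\ell^2$. Since $\bigcap_aK_a=\{0\}$, we have $\Omega=\{0\}$. ∎

Directed operators are demicontractive with every constant in $[0,1)$. Theorems 2 and 3 therefore give the characterization stated in the introduction. The criterion is unchanged if the operators are also required to be continuous, or $(1+\varepsilon)$-Lipschitz for a fixed $\varepsilon>0$.

We now apply the criterion. A sequence of labels is *almost cyclic* if, for some $M$, every block of length $M$ contains all of its labels.

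**Corollary 1.** *Under (A), Algorithm 2 converges weakly to a point of $\Omega$ for each of the following controls.*

(i) *The control is almost cyclic, or $\Lambda$ is partitioned into sets $\Lambda_0,\Lambda_1$ such that $w_{\Lambda_0}$ and $w_{\Lambda_1}$ are almost cyclic. Their interleaving is arbitrary.*

(ii) *Between any two occurrences of a label, every smaller label occurs. This covers nested loops of arbitrary lengths.*

(iii) *There are three labels, and $w_{n+1}\ne w_n$ for all $n$.*

*Proof.* Suppose there is a relay on $S$, and take $L$ large.

In case (i), if $a_j\in\Lambda_\nu$, then $\sigma_j$ contains all of $S\cap\Lambda_\nu$. Either $S$ lies in one part, or some $a_j$ and $a_{j+1}$ lie in different parts. Both contradict (R2). An almost cyclic control is the case of a single part.

In case (ii), a block $\sigma_j$ with $a_j=\max S$ contains all of $S$, contrary to (R2).

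In case (iii), $S=\Lambda$ by Remark 2. Each $\sigma_j$ contains at least two labels, and (R2) forces all the blocks to contain the same two. This is impossible, since $(a_j)$ takes three values.

Theorem 2 now applies. ∎

Part (iii) contains the theorem of Dye and Reich [10] on three convex sets. Immediate repetitions of a projection can be deleted, and $P_C$ is the step with $\alpha_n=1/2$ for the nonexpansive operator $2P_C-I$.

**Corollary 2.** *Let $m=p+r\ge3$. The conclusion of Theorem 3 holds for:*

(i) *the concatenation of the strings $1^k2^k\cdots m^k$, $k=1,2,\dots$;*

(ii) *almost every sequence of independent, uniformly distributed labels;*

(iii) *some control in which every label occurs in every window $[n,n+g(n))$, where $g$ is any prescribed nondecreasing unbounded function with $g\ge m$.*

*Proof.* Suppose that for every $L$ the control contains $L$ adjacent runs of lengths at least $L$, with labels $1,2,\dots,m,1,2,\dots$ in this order. These runs form a relay on $\Lambda$, because $m\ge3$. This proves (i). It also proves (ii), since almost every sequence contains every finite string.

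For (iii), insert the strings $(1^L2^L\cdots m^L)^L$ between cycles of the cyclic control, separated by at least two cycles. Insert each so late that, from $m$ positions before it onward, $g$ exceeds its length plus $2m$. ∎

Taking $g(n)=m+\log(n+1)$ shows that quasi-cyclic control is not sufficient under (A). Finally, we return to the paired steps of Algorithm 1.

**Corollary 3.** *Let $p,r\ge1$. In Algorithm 1, let $i(n)$ and $j(n)$ be arbitrary sequences that take each of their possible values infinitely often. Weak convergence to a solution holds for all such sequences and all problems satisfying (A) if and only if $p+r\le3$.*

*Proof.* The control of Remark 1 has no immediate repetition. If $p+r\le3$, it has no relay, by Remark 2 and the proof of Corollary 1(iii).

If $p\ge3$ or $r\ge3$, use the order in Corollary 2(i) for that family. This gives a relay on its labels.

If $p=r=2$, let $(i(n),j(n))$ run repeatedly through $(1,1),(2,1),(2,2),(1,2)$, holding each pair for longer and longer. Two adjacent runs miss one of the four labels, and every label is used throughout some run of each round. Hence there is a relay.

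In these cases Theorem 3 applies. The steps tend to zero, so the even iterates have the same weak cluster points as the whole sequence. ∎

*Remark 3.* The operators in Theorem 3 depend on the control. Corollary 2(ii) therefore does not conflict with almost sure convergence for a problem fixed in advance. These operators are $(1+\varepsilon)$-Lipschitz, and we do not claim that they are nonexpansive. For nonexpansive mappings or metric projections, we prove only that the absence of a relay is sufficient.

## References

[1] I. Amemiya and T. Ando. Convergence of random products of contractions in Hilbert space. *Acta Sci. Math. (Szeged)*, 26:239–244, 1965.

[2] H.H. Bauschke and J.M. Borwein. On projection algorithms for solving convex feasibility problems. *SIAM Rev.*, 38:367–426, 1996.

[3] H.H. Bauschke and T.T. Tung. Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491, 2026.

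[4] P.A. Borodin and E. Kopecká. Weak limits of consecutive projections and of greedy steps. *Proc. Steklov Inst. Math.*, 319:56–63, 2022.

[5] F.E. Browder. Convergence theorems for sequences of nonlinear operators in Banach spaces. *Math. Z.*, 100:201–225, 1967.

[6] C. Byrne. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Problems*, 18:441–453, 2002.

[7] A. Cegielski. General method for solving the split common fixed point problem. *J. Optim. Theory Appl.*, 165:385–404, 2015.

[8] Y. Censor and T. Elfving. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms*, 8:221–239, 1994.

[9] Y. Censor and A. Segal. The split common fixed point problem for directed operators. *J. Convex Anal.*, 16:587–600, 2009.

[10] J.M. Dye and S. Reich. Unrestricted iterations of nonexpansive mappings in Hilbert space. *Nonlinear Anal.*, 18:199–207, 1992.

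[11] A. Genel and J. Lindenstrauss. An example concerning fixed points. *Israel J. Math.*, 22:81–86, 1975.

[12] H.S. Hundal. An alternating projection that does not converge in norm. *Nonlinear Anal.*, 57:35–61, 2004.

[13] A. Moudafi. The split common fixed-point problem for demicontractive mappings. *Inverse Problems*, 26:055007, 2010.

[14] Y.-C. Tang, J.-G. Peng and L.-W. Liu. A cyclic algorithm for the split common fixed point problem of demicontractive mappings in Hilbert spaces. *Math. Model. Anal.*, 17(4):457–466, 2012.

[15] P. Tseng. On the convergence of the products of firmly nonexpansive mappings. *SIAM J. Optim.*, 2:425–434, 1992.

[16] F.A. Valentine. A Lipschitz condition preserving extension for a vector function. *Amer. J. Math.*, 67:83–93, 1945.

[17] F. Wang and H.-K. Xu. Cyclic algorithms for split feasibility problems in Hilbert spaces. *Nonlinear Anal.*, 74:4105–4111, 2011.
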